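# Minimax Estimation of Cost-aware Portfolios in a Large Universe of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the individual weights of an optimal mean-variance portfolio with transaction costs can be estimated from $n$ returns on $p$ assets. Write $\varepsilon=\sqrt{\log p/n}$. Fan, Medeiros, Yang and Yang (2024) give an oracle property and a sup-norm rate when costs are small and the optimal trade has $s=O(1/\varepsilon)$ nonzero entries, each at least of order $\sqrt s\,\varepsilon$. We drop the restrictions on trade size and on the proportional cost $\alpha$. For $s\le\min(p^{1/2-\iota},c/\varepsilon^2)$ with any fixed $\iota>0$, the minimax sup-norm error is of order
$$\varepsilon+s\varepsilon^2+\sqrt{s\,\varepsilon\min(\alpha,\varepsilon)}.$$
The last term is a statistical price of proportional costs. It persists, up to logarithms, when the covariance matrix is known and well conditioned. For $s\le\sqrt n$, the error falls to $\sqrt{\log s/n}$ once all trades exceed a multiple of $\varepsilon$, and this threshold has the optimal order. One polynomial-time estimator attains these rates without knowing the number or the size of the trades.

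## 1 Introduction

An investor who follows Markowitz (1952) in a large market faces two difficulties. The moments of returns must be estimated from a short window, and every trade is costly. We show that the second difficulty changes how hard the first one is.

Let $w^+\in\mathbb R^p$ be the current holdings, let $\mu$ and $\Sigma$ be the mean and covariance matrix of excess returns, and let $\gamma\ge0$ be the risk tolerance. The investor chooses a trade $\delta$ to minimize
$$
L(\delta)=(w^++\delta)^\top\Sigma(w^++\delta)-\gamma\mu^\top(w^++\delta)+\sum_{j}\beta_j\delta_j^2+\sum_j\alpha_j|\delta_j|\quad\text{s.t. }\mathbf 1^\top\delta=b. \tag{1.1}
$$
Here $b=1-\mathbf 1^\top w^+$, and $\beta_j,\alpha_j\ge0$ are the quadratic and proportional cost coefficients. First construction is the case $w^+=0$, and reallocation is the case $b=0$.

Fan, Medeiros, Yang and Yang (2024), henceforth FMYY, add a SCAD penalty to the sample version of (1.1). Their main result comes in four versions, Theorems 1–4, one for each stage and type of cost. It says that two steps of local linear approximation (LLA) reach the oracle estimator, which knows the $s$ assets that should be traded. The sup-norm error is then at most of order $\varepsilon=\sqrt{\log p/n}$.

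That result requires every nonzero trade to exceed a multiple of $\sqrt s\,\varepsilon$. With bounded turnover the smallest of $s$ trades is $O(1/s)$, so the requirement forces $n\gtrsim s^3\log p$. Small trades are also natural under proportional costs, because an asset that has just left its no-trade band is traded by an arbitrarily small amount.

### 1.1 Main Takeaways

We make three contributions. Each covers both stages and allows both costs at once.

First, we remove the condition on trade size (Theorem 2). We add linear constraints to the FMYY program, which require that no hedge portfolio from a learned family be profitable net of its cost. Sparsity can be dropped too. Under bounded gross exposure alone, the error is $O(\varepsilon)$ for quadratic costs and $O(\sqrt\varepsilon)$ for arbitrary proportional costs.

Second, we prove matching lower bounds (Theorems 3 and 4). They show that proportional costs slow the best possible rate by a polynomial factor, while bounded quadratic costs do not. We also show that the FMYY estimator misses the optimal rate (Proposition 1).

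Third, we lower the trade size needed for the oracle property from $\sqrt s\,\varepsilon$ to the optimal order $\varepsilon$ throughout the sparsity range of FMYY (Theorem 1).

| Requirement | FMYY | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Smallest trade | $\gtrsim\sqrt s\,\varepsilon$ | $\gtrsim\varepsilon+s/n$ | none |
| Number of trades | $O(1/\varepsilon)$ | $\le c/\varepsilon^2$ | $\le c/\varepsilon^2$, or any under bounded gross exposure |
| Proportional cost | $O(\varepsilon)$ | any | any |
| Quadratic cost | small | bounded | bounded |
| Row-sum bounds on covariance blocks and their inverses | yes | no | no |

### 1.2 Brief Literature Review

Our results relate to large portfolio selection, nonconvex penalization and debiased estimation.

Olivares-Nadal and DeMiguel (2018) and Hautsch and Voigt (2019) showed that transaction costs act as a regularizer. Fan, Zhang and Yu (2012) bounded portfolio risk under gross-exposure constraints. Callot et al. (2021) and Seregina (2020) estimated weights through a consistent precision matrix estimator. Fan, Weng and Zhou (2019) found minimax rates for the squared Sharpe ratio, and Uematsu and Tanaka (2026) analyzed screening followed by refitting. The targets in these last four papers are frictionless. FMYY is the closest work with costs in the target, and we know of no minimax theory for its weights.

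The SCAD penalty is due to Fan and Li (2001), LLA to Zou and Li (2008), and the two-step oracle argument to Fan, Xue and Zou (2014). In regression, Zhang (2013), Wang, Liu and Zhang (2014) and Fan et al. (2018) reached the oracle at signal strength $\varepsilon$. Theorem 1 adapts the multi-stage contraction argument of this literature to a budget constraint and a nonsmooth cost.

Debiasing by an approximate inverse goes back to Zhang and Zhang (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) found the rate $n^{-1/2}+s\varepsilon^2$ for one regression coefficient; see Bradic et al. (2019) for approximate sparsity. Our first two terms are the sup-norm analogue of that rate, and the new phenomenon is the third term. The trade-off behind it resembles the one that Armstrong and Kolesár (2021) study for approximate moment conditions in fixed dimension.

Several tools are borrowed. Our constraints are in the spirit of the Dantzig selector (Candès and Tao, 2007) and of polyhedral estimates (Juditsky and Nemirovski, 2020). The hedges are computed by exponentiated gradient (Kivinen and Warmuth, 1997), with its regret read as an accuracy certificate (Nemirovski, Onn and Rothblum, 2010). Related sequential constructions appear in Deshpande et al. (2018) and Chaturvedi and Scarlett (2020). The lower bounds use sparse mixtures, as in Collier, Comminges and Tsybakov (2017), and moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

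### 1.3 Organization of the Paper

Section 2 defines the estimator and states the results, and Section 3 concludes. All proofs are in the Supplementary Material that follows the references.

**Notations.** For a positive semidefinite matrix $A$, let $\|x\|_A=(x^\top Ax)^{1/2}$. The vectors $e_j$ form the standard basis, and $\odot$ is the entrywise product. Put $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$, so that $|x^\top y|\le\operatorname{osc}(x)\|y\|_1$ whenever $\mathbf 1^\top y=0$. We write $\bar\alpha=\max_j\alpha_j$, $\mathbb B=\operatorname{diag}(\beta_j)$ and $H=\Sigma+\mathbb B$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which depend only on $K,\kappa,M$ below unless stated otherwise. Throughout, $p\ge\max(3,\log n)$ and $\varepsilon\le c$.

## 2 Methodology

### 2.1 Preliminary

We fix one period and suppress its index. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix of $n$ returns, with divisor $n$. The smooth part of $L$ has gradient
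$$g(\delta)=2\Sigma(w^++\delta)+2\mathbb B\delta-\gamma\mu .$$
The sample versions of $L,g,H$ are $\hat L,\hat g,\hat H$. We recall three objects.

1. **The target.** Let $\delta^*$ satisfy $\mathbf 1^\top\delta^*=b$, let $\mathcal A$ be its support, and put $w^*=w^++\delta^*$. We call $\delta^*$ *$\eta$-optimal* if, for some $h\in\mathbb R$ and $u\in\partial\|\delta^*\|_1$,
$$\zeta:=g(\delta^*)+\alpha\odot u+h\mathbf 1\quad\text{satisfies}\quad\zeta_{\mathcal A}=0,\quad\|\zeta\|_\infty\le\eta. \tag{2.1}$$
The minimizer of (1.1) is the case $\eta=0$. FMYY also cap the number of trades. Their target satisfies (2.1), and $\eta$ measures how tightly the cap binds.

2. **The oracle estimator.** The trade $\hat\delta^{\rm oracle}$ minimizes $\hat L$ subject to $\mathbf 1^\top\delta=b$ and $\delta_{\mathcal A^c}=0$.

3. **The SCAD-penalized estimator (CAPE-S).** For $a>2$ and $t\ge0$, the SCAD derivative is $P'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. The estimator of FMYY is Algorithm 1 with $\mathcal F=\{\delta:\mathbf 1^\top\delta=b\}$.

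> **Algorithm 1 (LLA on a set $\mathcal F$).**
> 1. Let $\hat\delta^{(0)}$ minimize $\hat L(\delta)+\lambda_0\|\delta\|_1$ over $\mathcal F$.
> 2. For $l\ge1$, let $\hat\delta^{(l)}$ minimize $\hat L(\delta)+\sum_jP'_\lambda(|\hat\delta_j^{(l-1)}|)\,|\delta_j|$ over $\mathcal F$.

Any minimizer may be chosen. Minimizers exist on the events in our theorems, and elsewhere the output may be arbitrary.

### 2.2 Hedge-constrained Portfolio Estimator

Call $q$ a *hedge for asset $j$* if $\mathbf 1^\top q=0$ and $\operatorname{osc}(Hq-e_j)$ is small. The change in the gradient along $q$ then measures the error in the $j$th weight. However, the optimality condition fixes the gradient along $q$ only up to the cost $\|\alpha\odot q\|_1$. A more accurate hedge may therefore be less informative, and we learn hedges at every level of gross exposure.

We split the estimation window and, to keep the notation light, denote its length by $3n$. The last $n$ returns give $\hat\mu$ and $\hat\Sigma$. The first $2n$ give $Y_i=(R_{2i}-R_{2i-1})/\sqrt2$ and $H_i=Y_iY_i^\top+\mathbb B$ for $i\le n$.

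> **Algorithm 2 (Hedge for asset $j$ at exposure level $\rho$).** Set $G_0=0\in\mathbb R^p$. For $i=1,\dots,n$:
> 1. Form the probability vectors $\pi_i^\pm$ with $\pi^\pm_{i,k}\propto\exp(\pm\varepsilon G_{i-1,k})$.
> 2. Set $q_i=\rho(\pi_i^--\pi_i^+)$ and $G_i=G_{i-1}+H_iq_i-e_j$.
>
> Output $q^{j,\rho}=n^{-1}\sum_iq_i$.

Let $\mathcal Q$ collect the outputs for all $j\le p$ and all $\rho\in\{1,2,4,\dots\}$ with $\rho\le c_0/\varepsilon$, where $c_0$ is the constant in Lemma 1. The *cost-aware portfolio estimator with hedge constraints* (CAPE-H) is Algorithm 1 on
$$
\mathcal F=\big\{\delta:\ \mathbf 1^\top\delta=b,\ \ |q^\top\hat g(\delta)|\le\|\alpha\odot q\|_1+\lambda\ \text{ for all }q\in\mathcal Q\big\}. \tag{2.2}
$$
Computing $\mathcal Q$ takes $O(np^2\log n)$ operations, and each LLA step is a convex quadratic program.

Our analysis uses three assumptions.

- **(B1)** The returns $R_i$ in the window are i.i.d., and $\|y^\top(R_i-\mu)\|_{\psi_2}\le K\|y\|_\Sigma$ for all $y$.
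- **(B2)** $\lambda_{\min}(H)\ge\kappa$ and $\max_jH_{jj}\le M$, where $0<\kappa\le1$.
- **(B3)** The holdings $w^+$ and the target are nonrandom, or independent of the window, and $\gamma+\|w^*\|_\Sigma\le\sigma$ for some $\sigma>0$.

**Remark 1.** Assumption (B2) allows pervasive factors and a dense precision matrix. Bounded gross exposure implies a bounded $\sigma$, since $\|w^*\|_\Sigma\le\sqrt M\|w^*\|_1$.

Some restriction on a binding cap, which FMYY leave implicit, is unavoidable. Take $w^+=0$, $\Sigma=I$, $\gamma>0$, equal costs and a cap of one asset. The means $e_1/n$ and $e_2/n$ give the targets $e_1$ and $e_2$, yet the two samples have Kullback–Leibler divergence $O(1/n)$. No estimator is consistent at both.

**Lemma 1.** *Assume (B1) and (B2). There is a constant $c_0\in(0,1]$ such that, for every $j$ and $1\le\rho\le c_0/\varepsilon$, with probability at least $1-3p^{-3}$ the hedge $q=q^{j,\rho}$ satisfies*
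$$\mathbf 1^\top q=0,\qquad\|q\|_1\le2\rho,\qquad\|q\|_H\le C,\qquad\operatorname{osc}(Hq-e_j)\le C/\rho .$$

The last two bounds concern the population matrix, so the hedges remain accurate on fresh data. This replaces the conditioning on the design that is available in regression.

### 2.3 Estimation with Large Trades

**Theorem 1.** *Assume (B1)–(B3). Let $\delta^*$ be $\eta$-optimal with $|\mathcal A|\le s$, where $2\le s\le c/\varepsilon^2$. Suppose that*
$$\lambda\ge\lambda_0\ge C\sigma(\varepsilon+s/n)+2\eta,\qquad\min_{j\in\mathcal A}|\delta_j^*|\ge(a+1)\lambda .$$
*Put $\Lambda=16\sqrt s\,\lambda_0/(\kappa\lambda)$, and suppose that $a\ge1+8/\kappa$ or $\Lambda\le1$. With probability at least $1-C/p$, all CAPE-S iterates with $l\ge1+\log_2\max(\Lambda,1)$ equal $\hat\delta^{\rm oracle}$ and have the signs of $\delta^*$. For each $k\in[s,p]$, with probability at least $1-C/k$ these iterates satisfy*
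$$\|\hat\delta^{(l)}-\delta^*\|_\infty\le C\sigma\Big(\sqrt{\log k/n}+s/n\Big).$$
*When $\eta=0$, the same statements hold for CAPE-H.*

For $s\le\sqrt n$ the term $s/n$ can be dropped. The case $\Lambda\le1$ then gives the conclusion of FMYY at their tuning, without small costs or row-sum bounds. The choice $\lambda=\lambda_0$ reduces the required trade size by the factor $\sqrt s$, using $O(\log s)$ iterations. Remark S1 shows that this reduction also holds under FMYY's own assumptions, for general moment estimators.

### 2.4 Estimation with Trades of Any Size

We now place no condition on the size of the trades. The complexity of the target is measured by its capped turnover
$$D=\sum_j\min(|\delta_j^*|,\lambda)\le\min\big(\lambda\|\delta^*\|_0,\ \|\delta^*\|_1\big).$$

**Theorem 2.** *Assume (B1)–(B3), and let $\delta^*$ minimize (1.1). Take $\lambda=\lambda_0\ge C\sigma\varepsilon$ and $a\ge1+8/\kappa$, and suppose that $\varepsilon^2D\le c\lambda$. With probability at least $1-C/p$, every CAPE-H iterate $\hat\delta$ satisfies*
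$$\|\hat\delta-\delta^*\|_\infty\le C\Big\{\lambda+\varepsilon D+\sqrt{D\min(\bar\alpha,\lambda)}\Big\}, \tag{2.3}$$
*as well as $\|\hat\delta-\delta^*\|_2\le C\sqrt{\lambda D}$ and $\|\hat\delta-\delta^*\|_1\le CD$. If (B3) is replaced by $\gamma+\|w^*\|_1\le\sigma$, the result holds for holdings that depend on the data in any way.*

The last term in (2.3) has a simple origin. A hedge with exposure $\rho$ leaves a bias of order $D/\rho$ and costs at most $2\bar\alpha\rho$. Because (2.2) imposes all exposure levels at once, the estimator achieves the best balance without knowing $D$.

The final sentence of the theorem covers holdings that have drifted with the same returns used for estimation. This gives a multi-period bound. As in FMYY, $w_t^*$ is the optimal portfolio given the actual holdings $w_{t-1}^+$.

**Corollary 1.** *Suppose that (B1) and (B2) hold in each of $m$ periods, and that $\gamma$, $\|w_{t-1}^+\|_1$ and $\|w_t^*\|_1$ are at most $T$. Apply CAPE-H with $\lambda=\lambda_0=CT\varepsilon$ and $a\ge1+8/\kappa$, and put $\hat w_t=w_{t-1}^++\hat\delta_t$. With probability at least $1-Cm/p$,*
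$$\max_{t\le m}\|\hat w_t-w_t^*\|_\infty\le C\Big\{T\varepsilon+\sqrt{T\min(\bar\alpha,T\varepsilon)}\Big\}.$$

For quadratic costs this is the rate in Theorem 2(i) of FMYY, with no assumption on the number or the size of the trades.

### 2.5 Minimax Optimality

Fix $\gamma>0$ and $\iota\in(0,1/2)$. In this subsection constants depend only on these two numbers, and $p\ge C$. All assets have the same costs $\alpha\ge0$ and $\beta\in[0,1]$. The holdings $w^+$ are either zero or a given long-only, fully invested portfolio of at most $p/2$ assets.

We consider Gaussian laws with $\Sigma\succeq I$ and $\max_j\Sigma_{jj}\le2$, and let $\delta^*$ minimize (1.1). Two classes are of interest.

- In $\mathcal P(s,\vartheta)$, we have $\|w^*\|_\Sigma\le4$, and $\delta^*$ has at most $s$ nonzero entries, each of absolute value at least $\vartheta$.
- In $\mathcal G$, the only restriction is $\|w^*\|_1\le4$.

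The minimax error $\mathfrak R(\mathcal P)$ is the infimum of all $r$ for which some estimator based on the $3n$ returns satisfies $\sup_{P\in\mathcal P}P(\|\hat\delta-\delta^*\|_\infty>r)\le1/4$.

**Theorem 3.**

*(i) If $5\le s\le\min(p^{1/2-\iota},c/\varepsilon^2)$ and $0\le\vartheta\le c\varepsilon$, then*
$$\mathfrak R(\mathcal P(s,\vartheta))\asymp\varepsilon+s\varepsilon^2+\sqrt{s\,\varepsilon\min(\alpha,\varepsilon)} .$$
*Moreover, every estimator of $\mathcal A$ errs with probability at least $3/8$ at some law in this class.*

*(ii) If $5\le s\le\min(\sqrt n,p/3)$ and $C\varepsilon\le\vartheta\le s^{-1/2}$, then $\mathfrak R(\mathcal P(s,\vartheta))\asymp\sqrt{\log s/n}$.*

*(iii) If $n\le p^{1-2\iota}$, then $\mathfrak R(\mathcal G)\asymp\varepsilon+\sqrt{\min(\alpha,\varepsilon)}$.*

*CAPE-H with $a=9$, $\lambda=\lambda_0=C\varepsilon$ and $\lceil C\log n\rceil$ iterations attains all three rates.*

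In the range $s\le1/\varepsilon$ of FMYY, part (i) has three regimes. The rate is $\varepsilon$ for $\alpha\le\varepsilon/s$, it is $\sqrt{s\varepsilon\alpha}$ for $\varepsilon/s\le\alpha\le\varepsilon$, and it is $\sqrt s\,\varepsilon$ for $\alpha\ge\varepsilon$. In the last regime, the error in a single weight can be as large as the Euclidean error of the whole portfolio. By part (iii), proportional costs can slow the rate under bounded gross exposure from $(\log p/n)^{1/2}$ to $(\log p/n)^{1/4}$.

The next result shows that the cost term does not come from an unknown covariance matrix, from large eigenvalues, or from the restriction $s<\sqrt p$.

**Theorem 4.** *Let $\alpha>0$, $C\log^2p\le s\le c/\varepsilon^2$ and $s\max(1,\varepsilon/\alpha)\le p$. There is a matrix $I\preceq\Sigma\preceq4I$ such that the laws in $\mathcal P(s,0)$ with this covariance matrix have minimax error at least*
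$$c\,(\log p)^{-3/2}\sqrt{s\,\varepsilon\min(\alpha,\varepsilon)} .$$

Finally, the hedge constraints cannot simply be omitted.

**Proposition 1.** *Let $5\le s\le\min(1/\varepsilon^2,p/3)$. There is a law in $\mathcal P(s,0)$ with the following property. Suppose that $\lambda\ge\lambda_0\ge C\varepsilon$ and $(a+1)\lambda\le1$, and that $a\ge9$ or $\lambda\ge28\lambda_0$. Then, with probability at least $1-C/p$, all CAPE-S iterates with $l\ge6$ have sup-norm error at least $(\sqrt s/7-C)\varepsilon$.*

Thus, for quadratic costs and large $s\le1/\varepsilon$, CAPE-H improves on the worst-case error of CAPE-S by a factor of order $\sqrt s$.

## 3 Conclusion

We have found the minimax sup-norm rate for cost-aware portfolio weights and an adaptive estimator that attains it. The oracle rate becomes available at trade size $\sqrt{\log p/n}$. Below that size, proportional costs hide information about the optimal weights inside the no-trade band, and no method can recover it.

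The study is theoretical, and its tuning constants depend on bounds for $K,\kappa,M$ and $\sigma$. We do not settle the logarithmic factor in Theorem 4, the rate for more than $\sqrt n$ large trades, or the case of dependent returns.

## Supplementary Material

Under (B3) we condition on $w^+$ and the target. Put $E=\hat\Sigma-\Sigma$ and
$$\xi=\hat g(\delta^*)-g(\delta^*)=2Ew^*-\gamma(\hat\mu-\mu).$$
Note that $|\mathcal Q|\le2p^2$.

### S.1 Proof of Lemma 1

The first two claims hold for every $q_i$, and hence for their average. For the others we use the bound
$$\mathbb Ee^{tX}\le1+t\,\mathbb EX+4t^2\ell^2\qquad\text{if }\|X\|_{\psi_1}\le\ell\text{ and }|t|\ell\le1/2, \tag{S.1}$$
which follows from $\mathbb E|X|^r\le2\,r!\,\ell^r$.

Let $\mathbb E_i$ denote expectation given $Y_1,\dots,Y_{i-1}$. These variables determine $q_i$, and $N_i:=\|q_i\|_H\le2\sqrt M\rho$. Conditionally, $\|Y_{ik}Y_i^\top q_i\|_{\psi_1}\le CN_i$. Also $|\beta_kq_{ik}|\le\sqrt MN_i$. Hence each coordinate of $X_i=H_iq_i-e_j$ has conditional $\psi_1$-norm at most $C(1+N_i)$. For small $c_0$, (S.1) applies with $t=\pm\varepsilon$ to all variables used below.

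Define $W_i=\sum_{k,l}\exp\{\varepsilon(G_{ik}-G_{il})\}$. Then $W_0=p^2$ and
$$W_i/W_{i-1}=\sum_{k,l}\pi^+_{ik}\pi^-_{il}\exp\{\varepsilon(X_{ik}-X_{il})\}.$$
We have $\pi_i^+-\pi_i^-=-q_i/\rho$ and $q_{ij}\le N_i/\sqrt\kappa\le N_i^2/2+1/(2\kappa)$. If $c_0$ is small enough that $C\varepsilon\le1/(4\rho)$, then
$$
\mathbb E_i\frac{W_i}{W_{i-1}}\le1-\frac\varepsilon\rho(N_i^2-q_{ij})+C\varepsilon^2(1+N_i^2)\le\exp\Big\{\frac\varepsilon\rho\Big(\frac1\kappa-\frac{N_i^2}4\Big)\Big\}.
$$
So $W_i\exp\{(\varepsilon/\rho)\sum_{r\le i}(N_r^2/4-1/\kappa)\}$ is a nonnegative supermartingale. By Markov's inequality, its final value is at most $p^5$ with probability at least $1-p^{-3}$. Take logarithms, use $\log W_n\ge\varepsilon\operatorname{osc}(G_n)$, and divide by $n\varepsilon$:
$$
\operatorname{osc}(G_n/n)+\frac1{4\rho n}\sum_iN_i^2\le\frac1{\kappa\rho}+5\varepsilon\le\frac C\rho . \tag{S.2}
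$$
By convexity, $\|q\|_H^2\le n^{-1}\sum_iN_i^2\le C$.

Next let $Z=\sum_i(H_i-H)q_i$. Each coordinate of the $i$th summand is conditionally centered, with $\psi_1$-norm at most $CN_i$. By (S.1), $\exp(\pm\varepsilon Z_k-C\varepsilon^2\sum_iN_i^2)$ has mean at most one. Hence, with probability at least $1-2p^{-3}$,
$$\|Z\|_\infty/n\le C\varepsilon\, n^{-1}\sum_iN_i^2+4\varepsilon .$$
On the event (S.2) this is at most $C\varepsilon\le C/\rho$. The identity $Hq-e_j=(G_n-Z)/n$ completes the proof. ∎

### S.2 Two Auxiliary Lemmas

Let $V=\{x:x_{\mathcal A^c}=0,\ \mathbf 1^\top x=0\}$. When $\hat H$ is positive definite on $V$, let $z$ minimize $x^\top\hat Hx+\xi^\top x$ over $V$; otherwise let $z=0$. Put $\psi=\xi+2\hat Hz$.

**Lemma S1.** *Assume (B1) and (B2), and fix $y,y'\in\mathbb R^p$ and $1\le t\le n$.*

*(a) With probability at least $1-Ce^{-t}$,*
$$|y^\top(\hat\mu-\mu)|\le C\|y\|_\Sigma\sqrt{t/n},\qquad|y^\top Ey'|\le C\|y\|_\Sigma\|y'\|_\Sigma\sqrt{t/n}.$$
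*Under (B3), the choice $y'=w^*$ gives $|y^\top\xi|\le C\sigma\|y\|_H\sqrt{t/n}$.*

*(b) There is a constant $C_0$ such that, with probability at least $1-C/p$,*
$$\|x\|_{\hat H}\ge\sqrt\kappa\,\|x\|_2-C_0\varepsilon\|x\|_1\quad\text{for all }x. \tag{S.3}$$

*(c) Assume also (B3), $|\mathcal A|\le s$ and $s+t\le cn$. With probability at least $1-Ce^{-t}$, the matrix $\hat H$ is positive definite on $V$ and*
$$|y^\top Hz|+|y^\top\psi|\le C\sigma\|y\|_H\big(\sqrt{t/n}+s/n\big).$$

*Proof.* (a) Write $\hat\Sigma=\tilde\Sigma-(\hat\mu-\mu)(\hat\mu-\mu)^\top$, where $\tilde\Sigma$ is centered at $\mu$. Apply the sub-Gaussian tail bound to $\hat\mu$, and Bernstein's inequality to $y^\top\tilde\Sigma y'$.

(b) We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ have $n$ independent isotropic rows with sub-Gaussian norm at most $K$, let $\mathcal U$ be a bounded set, and let $N$ be standard normal. Then, with probability at least $1-2e^{-v^2}$,
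$$\sup_{x\in\mathcal U}\big|\|Ax\|_2-\sqrt n\|x\|_2\big|\le C\Big(\mathbb E\sup_{x\in\mathcal U}N^\top x+v\sup_{x\in\mathcal U}\|x\|_2\Big).$$
Write $R_i-\mu=\Xi A_i$, where $\Xi\Xi^\top=\Sigma$ and $\Xi$ has full column rank. Take $\mathcal U=\{\Xi^\top x:\|x\|_1\le1\}$ and $v^2=\log p$. The right side is at most $C\sqrt{\log p}$, so $\|x\|_{\tilde\Sigma}\ge\|x\|_\Sigma-C\varepsilon\|x\|_1$ for all $x$.

By (a), $\|\hat\mu-\mu\|_\infty\le C\varepsilon$ with probability at least $1-C/p$, so the same bound holds for $\hat\Sigma$. It passes to $\hat H$ and $H$ because $r\mapsto(r^2+x^\top\mathbb Bx)^{1/2}$ is increasing and 1-Lipschitz.

(c) Let the columns of $U$ be a basis of $V$ with $U^\top HU=I$. Put $G=U^\top EU$ and $r=\sqrt{(s+t)/n}$. Apply (a) at level $t+3s$ over a $1/4$-net of the unit sphere with at most $9^s$ points. This gives
$$\|G\|_{\rm op}\le Cr\le1/2,\qquad\|U^\top\xi\|_2\le C\sigma r,\qquad\|U^\top Ey\|_2\le C\|y\|_Hr .$$
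Thus $2z=-U(I+G)^{-1}U^\top\xi$, and
$$2y^\top Hz=-(UU^\top Hy)^\top\xi+(U^\top Hy)^\top G(I+G)^{-1}U^\top\xi .$$
The vector $UU^\top Hy$ is nonrandom, and $\|UU^\top Hy\|_H=\|U^\top Hy\|_2\le\|y\|_H$. Part (a) therefore bounds the first term. The second term and $|y^\top Ez|$ are at most $C\sigma\|y\|_Hr^2$. Finally, $y^\top\psi=y^\top\xi+2y^\top Hz+2y^\top Ez$. ∎

The second lemma is deterministic.

**Lemma S2.** *Let $\mathcal F\subset\{\mathbf 1^\top\delta=b\}$ be closed, let $\delta^\circ\in\mathcal F$, and let $0<\lambda_0\le\lambda$. For an index set $\mathcal S$, put $D^\circ=\sum_{j\notin\mathcal S}\min(|\delta_j^\circ|,\lambda)$, and let $\bar s\ge|\mathcal S|+D^\circ/\lambda$. Assume (S.3), $52C_0\varepsilon\sqrt{\bar s}\le\sqrt\kappa$, and*
$$\hat L(\delta^\circ+\Delta)\ge\hat L(\delta^\circ)+\|\Delta\|_{\hat H}^2-\tfrac12\lambda_0\|\Delta_{\mathcal S^c}\|_1\quad\text{whenever }\mathbf 1^\top\Delta=0. \tag{S.4}$$
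*Write $\Delta^{(l)}=\hat\delta^{(l)}-\delta^\circ$.*

*(a) Suppose that $\mathcal S=\emptyset$, $\bar s=D^\circ/\lambda$, $\lambda_0=\lambda$ and $a\ge1+8/\kappa$. Then $\|\Delta^{(l)}\|_2\le C\sqrt{\lambda D^\circ}$ and $\|\Delta^{(l)}\|_1\le CD^\circ$ for all $l$.*

*(b) Suppose that $D^\circ=0$, $\bar s=s$, and $|\delta_j^\circ|\ge(a+\frac12)\lambda$ on $\mathcal S$. If $a\ge1+8/\kappa$ or $\Lambda\le1$, then $\Delta^{(l)}=0$ for all $l\ge1+\log_2\max(\Lambda,1)$.*

*Proof.* Split $\mathcal S^c$ into $\mathcal T=\{j\notin\mathcal S:|\delta_j^\circ|>\lambda\}$ and the remainder $\mathcal N$. Then $|\mathcal T|\le D^\circ/\lambda$ and $\|\delta^\circ_{\mathcal N}\|_1\le D^\circ$. Put $\omega=\sqrt{\lambda D^\circ}\le\lambda\sqrt{\bar s}$.

*One step.* Consider a level $t\in\{\lambda_0,\lambda\}$ and weights $\theta\in[0,t]^p$. Define $d_j=\theta_j$ on $\mathcal S$, $d_j=2t$ on $\mathcal T$, and $d_j=t-\theta_j$ on $\mathcal N$. Assume that $\|d\|_2\le6t\sqrt{\bar s}$.

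Let $\delta=\delta^\circ+\Delta\in\mathcal F$ have a value of $\hat L(\delta)+\sum_j\theta_j|\delta_j|$ no larger than that of $\delta^\circ$. The quantity $\theta_j(|\delta_j^\circ|-|\delta_j|)$ is at most

- $d_j|\Delta_j|$ on $\mathcal S$,
- $(d_j-t)|\Delta_j|$ on $\mathcal T$,
- $(d_j-t)|\Delta_j|+2t|\delta_j^\circ|$ on $\mathcal N$.

Summing and using (S.4), we get
$$\|\Delta\|_{\hat H}^2+\tfrac t2\|\Delta_{\mathcal S^c}\|_1\le\|d\|_2\|\Delta\|_2+2tD^\circ .$$
Since $D^\circ\le\sqrt{\bar s}\,\omega$, it follows that
$$\|\Delta\|_1\le13\sqrt{\bar s}\,\|\Delta\|_2+4D^\circ\le13\sqrt{\bar s}\,(\|\Delta\|_2+\omega). \tag{S.5}$$
If $\|\Delta\|_2\ge\omega$, then (S.3) and (S.5) give $\|\Delta\|_{\hat H}\ge\frac12\sqrt\kappa\|\Delta\|_2$. In that case $\frac\kappa4\|\Delta\|_2^2\le\|d\|_2\|\Delta\|_2+2\omega^2$. As $\kappa\le1$, in either case
$$\|\Delta\|_2\le(4/\kappa)(\|d\|_2+\omega). \tag{S.6}$$
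The sublevel set is therefore compact. Minimizers exist, and they obey (S.5) and (S.6).

*Iteration.* At $l=0$ we have $t=\theta_j=\lambda_0$, so $\|d^{(0)}\|_2\le2\lambda_0\sqrt{\bar s}$. Later steps have $t=\lambda$. The function $P'_\lambda$ is $(a-1)^{-1}$-Lipschitz, equals $\lambda$ on $[0,\lambda]$, and vanishes on $[a\lambda,\infty)$. Hence $d_j^{(l+1)}\le|\Delta_j^{(l)}|/(a-1)$ on $\mathcal S\cup\mathcal N$. For $a\ge1+8/\kappa$, (S.6) gives
$$\|d^{(l+1)}\|_2\le\frac{\|\Delta^{(l)}\|_2}{a-1}+2\omega\le\tfrac12\|d^{(l)}\|_2+\tfrac52\omega .$$
By induction, $\|d^{(l)}\|_2\le2^{1-l}\lambda_0\sqrt{\bar s}+5\omega$. For $l\ge1$ this is at most $6\lambda\sqrt{\bar s}$, so the one-step bound applies throughout.

In case (a), $\lambda\sqrt{\bar s}=\omega$, and the claim follows from (S.5) and (S.6).

In case (b), $\omega=0$ and $\|\Delta^{(l)}\|_2\le2^{-l}\Lambda\lambda/2$. For $l=0$ this needs no condition on $a$. Once $\|\Delta^{(l)}\|_2\le\lambda/2$, the next weights are $0$ on $\mathcal S$ and $\lambda$ elsewhere. Then $d^{(l+1)}=0$ and $\Delta^{(l+1)}=0$, and the same holds at all later steps. ∎

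### S.3 Proof of Theorem 1

Apply Lemma S1(c) with $t=2\log p$ to $y=e_j$ and $y=H^{-1}e_j$, for all $j$. These vectors have $H$-norm at most $\sqrt M$ and $\kappa^{-1/2}$, respectively. With probability at least $1-C/p$, (S.3) holds and
$$\|z\|_\infty+\|\psi\|_\infty\le C\sigma(\varepsilon+s/n). \tag{S.7}$$
Put $\delta^\circ=\delta^*+z$. Since $\|z\|_\infty\le\lambda/2$, this vector has the signs of $\delta^*$, and $|\delta_j^\circ|\ge(a+\frac12)\lambda$ on $\mathcal A$. In particular $u\in\partial\|\delta^\circ\|_1$, and by (2.1),
$$\hat g(\delta^\circ)+\alpha\odot u=\zeta+\psi-h\mathbf 1. \tag{S.8}$$

By the definition of $z$, the vector $\psi$ is orthogonal to $V$, so it is constant on $\mathcal A$. After subtracting a multiple of $\mathbf 1$, the right side of (S.8) vanishes on $\mathcal A$ and has sup-norm at most $\eta+2\|\psi\|_\infty\le\lambda_0/2$. Expanding the quadratic part of $\hat L$ and using convexity of the proportional cost gives (S.4) with $\mathcal S=\mathcal A$.

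Restricting (S.4) to $\Delta\in V$ shows that $\delta^\circ=\hat\delta^{\rm oracle}$. Lemma S2(b) now gives the oracle property. The sup-norm bound follows from Lemma S1(c) with $t=2\log k$ and $y=H^{-1}e_j$, $j\in\mathcal A$.

For CAPE-H it remains to check that $\delta^\circ$ lies in (2.2). Condition on the first $2n$ returns, on the event that Lemma 1 holds for all of $\mathcal Q$. Lemma S1(c) with $t=3\log p$ gives $|q^\top\psi|\le\lambda$ for all $q\in\mathcal Q$, with probability at least $1-C/p$. Since $\zeta=0$ and $\mathbf 1^\top q=0$, feasibility follows from (S.8). ∎

**Remark S1.** For CAPE-S, the oracle argument uses the data only through (S.3) and (S.7). Both follow from Assumptions (A1)–(A3) of FMYY, for general estimators $\hat\mu,\hat\Sigma$, when $\gamma$ and $\|w^*\|_1$ are bounded and $s\varepsilon+\max_j\beta_j$ is below a small constant.

Indeed, rescaling the vector in their (A3) gives $\hat\Sigma\succeq vI$ for their constant $v>0$. Their (A2) gives $\|\xi\|_\infty=O(\varepsilon)$ and $\max_{j,k}|E_{jk}|=O(\varepsilon)$. By (A1) and a Neumann series, $\hat H_{\mathcal A\mathcal A}^{-1}$ and $\hat H_{\mathcal A^c\mathcal A}$ have bounded absolute row sums, and $\lambda_{\max}(\hat H_{\mathcal A\mathcal A})$ is bounded. Now
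$$2z_{\mathcal A}=\hat H_{\mathcal A\mathcal A}^{-1}(h'\mathbf 1-\xi_{\mathcal A}),\qquad h'=\frac{\mathbf 1^\top\hat H_{\mathcal A\mathcal A}^{-1}\xi_{\mathcal A}}{\mathbf 1^\top\hat H_{\mathcal A\mathcal A}^{-1}\mathbf 1}=O(\varepsilon).$$
Hence $\|z\|_\infty+\|\psi\|_\infty=O(\varepsilon)$.

### S.4 Proofs of Theorem 2 and Corollary 1

Condition on the first $2n$ returns as above. By Lemma S1(a) with $t=4\log p$ and by Lemma S1(b), the following holds with probability at least $1-C/p$. Inequality (S.3) is true, and every $y\in\mathcal Q\cup\{e_1,\dots,e_p\}$ satisfies
$$\|Ey\|_\infty\le C\varepsilon,\qquad|y^\top(\hat\mu-\mu)|\le C\varepsilon,\qquad|y^\top\xi|\le C\sigma\varepsilon\le\lambda/2 .$$
If $\gamma+\|w^*\|_1\le\sigma$, the third bound follows from the first two, which do not involve $w^+$. This covers data-dependent holdings.

By (2.1) with $\zeta=0$, we have $\hat g(\delta^*)+\alpha\odot u=\xi-h\mathbf 1$. So $\delta^*\in\mathcal F$, and (S.4) holds with $\delta^\circ=\delta^*$ and $\mathcal S=\emptyset$. Lemma S2(a) gives the $\ell_1$ and $\ell_2$ bounds for $\Delta=\hat\delta-\delta^*$. If $\bar\alpha\ge\lambda$ or $D\le\lambda$, the $\ell_2$ bound already implies (2.3).

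Otherwise take $q=q^{j,\rho}\in\mathcal Q$. Both $\hat\delta$ and $\delta^*$ lie in $\mathcal F$, so
$$|q^\top\hat H\Delta|=\tfrac12\big|q^\top\{\hat g(\hat\delta)-\hat g(\delta^*)\}\big|\le2\bar\alpha\rho+\lambda .$$
Also $\operatorname{osc}(\hat Hq-e_j)\le C/\rho+2\|Eq\|_\infty\le C/\rho$. Since $\mathbf 1^\top\Delta=0$,
$$|\Delta_j|\le|q^\top\hat H\Delta|+\operatorname{osc}(\hat Hq-e_j)\|\Delta\|_1\le\lambda+2\bar\alpha\rho+CD/\rho .$$
Choose the largest grid value $\rho\le\min(\sqrt{D/\bar\alpha},\,c_0/\varepsilon)$, reading $D/0=\infty$. Such a value exists because $D>\lambda>\bar\alpha$. Then $\bar\alpha\rho\le\sqrt{\bar\alpha D}$ and $D/\rho\le2\sqrt{\bar\alpha D}+2\varepsilon D/c_0$, which proves (2.3).

For Corollary 1, take $\sigma=2T$, note that $D\le2T$, and apply a union bound over the periods. ∎

### S.5 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2 with $\kappa=1$, $M=3$ and $\sigma=\gamma+6$. Use $D\le s\lambda$ in (i), $k=\max(s,C)$ in (ii), and $D\le5$ in (iii).

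For the lower bounds, label three assets outside the support of $w^+$ as $1,2,3$. We use matrices $\Sigma=I+ff^\top$ with $f$ vanishing on that support. Given $\delta$ with $\mathbf 1^\top\delta=b$ and $u\in\partial\|\delta\|_1$, the mean defined by
$$\gamma\mu=2w^++2(1+\beta)\delta+2(f^\top\delta)f+\alpha u \tag{S.9}$$
makes $\delta$ the unique optimal trade, by (2.1) with $h=0$. We take $u_3=1$, and entries of $u$ not otherwise specified are zero.

**Part (i): construction.** Let $k=\lfloor(s-3)/2\rfloor\ge s/6$. Among the other assets outside the support of $w^+$, choose $2k$ disjoint blocks of equal size $r\ge p/(4s)$, with union $J$. Set $\chi_j=1$ on $k$ of the blocks and $\chi_j=-1$ on the others. For $S\subset J$, write $\chi_S=\sum_{j\in S}\chi_je_j$. From now on $S$ contains one uniformly chosen asset from each block.

Let $\theta=c_1\varepsilon$ for a small constant $c_1\le1$, so that $s\theta^2\le1$. We use two choices of loadings:
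$$\text{(I)}\quad x=0,\ \ y=\theta;\qquad\qquad\text{(II)}\quad x=\sqrt{\min(\alpha,\theta)/(2k\theta)},\ \ y=0 .$$
Put $\Gamma=2k\theta(x+y)/(3+\beta)$. In both cases $\Gamma\le1/(3+\beta)$ and $x(1+\beta)\Gamma\le\min(\alpha,\theta)$.

Define laws $P_0$ and $P_S$ through (S.9), with
$$
\begin{aligned}
f^0&=e_1-e_2+x\chi_J, & \delta^0&=e_1-e_2+be_3,\\
f^S&=f^0+y\chi_S, & \delta^S&=(1-\Gamma)(e_1-e_2)+be_3+\theta\chi_S .
\end{aligned}
$$
Under $P_0$, take $u_1=1$, $u_2=-1$ and $u_j=\chi_j$ on $J$. Under $P_S$, change $u$ only on $J\setminus S$, so that there
$$\alpha u_j=\chi_j\{\alpha-2x(1+\beta)\Gamma\}.$$
This is a valid subgradient because $x(1+\beta)\Gamma\le\alpha$. When $\alpha=0$ we have $x=0$, and no change is needed.

The factor exposure $f^\top\delta$ equals $2$ under $P_0$ and $\phi=2+(1+\beta)\Gamma\le5/2$ under $P_S$. Therefore $\|w^*\|_\Sigma^2\le1+2+1+25/4<16$, and all these laws lie in $\mathcal P(s,\theta)$.

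The two means agree outside $S$. Indeed, under both laws,
$$\gamma\mu_1=-\gamma\mu_2=2(1+\beta)+4+\alpha,\qquad\gamma\mu_j=\chi_j(4x+\alpha)\ \text{ on }J\setminus S,$$
and assets with zero loading are unaffected. On $S$ the mean changes by $\chi_j\mu'$, where
$$0\le\gamma\mu'=2(1+\beta)\theta+2x(1+\beta)\Gamma+2y\phi\le11\theta .$$

**Part (i): indistinguishability.** Write $R_i=\mu+fF_i+Z_i$ with independent standard normal $F_i$ and $Z_i$. Revealing $F=(F_1,\dots,F_{3n})$ can only increase total variation distance. Given $F$, the return series of different assets are independent. The law $P_S$ shifts the series of each $j\in S$ by $\chi_jv$, where $v_i=\mu'+yF_i$.

With probability at least $7/8$ we have $\|F\|_2^2\le24n$. In that case $\|v\|_2^2\le Cn\theta^2\le\iota\log p$ for small $c_1$. Let $\bar P$ be the average of the $P_S$. The conditional chi-square divergence of $\bar P$ from $P_0$ is
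$$\Big(1+\frac{e^{\|v\|_2^2}-1}{r}\Big)^{2k}-1\le\exp(4s^2p^{\iota-1})-1\le\exp(4p^{-\iota})-1. \tag{S.10}$$
Hence $\operatorname{TV}(P_0,\bar P)\le1/4$ for large $p$, and every test errs with probability at least $3/8$ under $P_0$ or under some $P_S$.

The targets $\delta^0$ and $\delta^S$ have different supports, which proves the claim about $\mathcal A$. Their sup-norm distance is $\max(\theta,\Gamma)$, so $\mathfrak R\ge\max(\theta,\Gamma)/2$. Choice (I) gives $\Gamma\asymp s\varepsilon^2$, and choice (II) gives $\Gamma\asymp\sqrt{s\varepsilon\min(\alpha,\varepsilon)}$.

**Part (ii).** Take $f=0$ and two blocks of opposite sign, each of size $r=\lfloor(s-1)/2\rfloor\ge s/3$. Put $\delta^0=be_3+\vartheta\chi_J$ and $\delta^S=\delta^0+\theta\chi_S$, with $u_j=\chi_j$ on $J$ and $\theta=c_1\sqrt{\log s/n}$. These laws lie in $\mathcal P(s,\vartheta)$.

For small $c_1$, the shift satisfies $\|v\|_2^2\le0.01\log s$. Since $s^{0.01}-1\le0.01s$, the left side of (S.10) with $k=1$ is at most $1.03^2-1$. Hence $\operatorname{TV}(P_0,\bar P)\le1/4$ and $\mathfrak R\ge\theta/2$.

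**Part (iii).** Use the construction of part (i) with $s=\lfloor1/\varepsilon\rfloor\le\sqrt n\le p^{1/2-\iota}$. Then $\|w^*\|_1\le3+s\theta\le4$, so all the laws lie in $\mathcal G$. ∎

### S.6 Proof of Theorem 4

Let $d=\lceil\log p\rceil$ and $\theta_0=c_1\varepsilon$, with $c_1\le1$ small. Define
$$
(\theta,\tau)=\begin{cases}(\theta_0,\ \alpha)&\text{if }\alpha\le\theta_0/(4d),\\ \big(\min(\theta_0,\alpha),\ \min(\theta_0,\alpha)/(4d)\big)&\text{otherwise.}\end{cases}
$$
Then $\tau\le\alpha$ and $\pi:=d\tau/\theta\le1/4$. Let $\mathsf S_\alpha(t)=\operatorname{sign}(t)(|t|-\alpha)_+$, and put
$$\Phi(t)=\mathsf S_\alpha(t+\alpha-\tau)+\mathsf S_\alpha(t-\alpha+\tau)=\mathsf S_\tau(t)+\mathsf S_{2\alpha-\tau}(t).$$
On $[-\theta,\theta]$, the function $\Phi$ equals $2\mathsf S_\tau$ in the first case and $\mathsf S_\tau$ in the second.

**The market.** Let $k=\lfloor s/(100\pi)\rfloor$ and $x=(4k)^{-1/2}$. Since $1/\pi\le4\max(1,\epsilon_0)$ with $\epsilon_0=\varepsilon/\alpha$, we have $4k+3\le p/2$. Besides assets $1,2,3$, take $4k$ assets outside the support of $w^+$. Index them by $(i,\chi,\varsigma)$, with $i\le k$ and $\chi,\varsigma\in\{\pm1\}$.

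For parameters $t_i\in[-\theta,\theta]$, give asset $(i,\chi,\varsigma)$ the loading $\chi x$ and the mean $\chi\{t_i+\varsigma(\alpha-\tau)+4x\}/\gamma$. All other assets have the loadings and means that $P_0$ in part (i) assigns outside $J$. Then $\|f\|_2^2=3$, so $I\preceq\Sigma\preceq4I$.

Let $\varphi$ solve
$$(3+\beta)\varphi=x\sum_i\Phi(t_i-2x\varphi). \tag{S.11}$$
The right side is nonincreasing and 1-Lipschitz in $\varphi$. With $\bar\Phi=k^{-1}\sum_i\Phi(t_i)$, the unique root therefore lies between $\sqrt k\,\bar\Phi/10$ and $\sqrt k\,\bar\Phi/6$. If $|\varphi|\le1/2$, the optimal trade is
$$\delta_1^*=-\delta_2^*=1-\frac{\varphi}{1+\beta},\qquad\delta_3^*=b,\qquad\delta^*_{(i,\chi,\varsigma)}=\frac{\chi\,\mathsf S_\alpha\big(t_i-2x\varphi+\varsigma(\alpha-\tau)\big)}{2(1+\beta)},$$
with all other entries zero. Indeed, (S.11) says that $f^\top\delta^*=2+\varphi$, and (S.9) then holds coordinate by coordinate.

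**The priors.** By Bernstein's inequality for polynomials, every odd polynomial $Q$ of degree at most $d$ satisfies $|Q(\tau/2)|\le\pi\sup_{[-\theta,\theta]}|Q|$. The Hahn–Banach and Riesz theorems give a signed measure $\varpi$ on $[-\theta,\theta]$, of total variation at most $\pi$, with $\int Q\,d\varpi=Q(\tau/2)$ for all such $Q$. Reflecting its negative part about zero, we may take $\varpi\ge0$.

Let $\nu$ be the normalized sum of $\varpi$ and a unit atom at $-\tau/2$. Its odd moments up to order $d$ vanish, so $\nu$ and its reflection $\nu^-$ share their first $d$ moments. Since $|t-\mathsf S_\tau(t)|\le\tau$, we have $\int\mathsf S_\tau\,d\varpi\in[\tau/4,3\tau/4]$. Hence
$$\mathbb E_\nu\Phi\in[\tau/5,\,3\tau/2],\qquad\mathbb E_\nu\Phi^2\le4\pi\theta^2 .$$

**Separation.** Draw the $t_i$ independently from $\nu$. By Chebyshev's inequality, $\bar\Phi\in[\tau/10,2\tau]$ except with probability at most $400d^2/(k\pi)\le0.05$; here we use $s\ge C\log^2p$. By Markov's inequality, at most $20k\pi\le s/5$ of the $t_i$ differ from $-\tau/2$, except with probability at most $0.05$.

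On these two events,
$$\sqrt k\,\tau/100\le\varphi\le\sqrt k\,\tau/3\le\sqrt s\,\theta\le1/2,\qquad2x\varphi\le\tau/3 .$$
Groups with $t_i=-\tau/2$ then have $|t_i-2x\varphi|\le\tau$ and are not traded. So there are at most $3+4s/5\le s$ trades, and those within the groups have size at most $\theta$. Also $\|w^*\|_\Sigma^2\le1+9/2+1+25/4<16$.

Thus, with prior probability at least $0.9$, the law lies in $\mathcal P(s,0)$ and $\delta_1^*\le1-\sqrt k\,\tau/200$. Because $\Phi$ is odd, the same holds under $\nu^-$ with $\delta_1^*\ge1+\sqrt k\,\tau/200$.

**Indistinguishability.** Reveal $F$ as before. Group $i$ then has a sufficient statistic with law $N(\sqrt{12n}\,t_i/\gamma,1)$. Its mean is at most $\ell=\sqrt{12n}\,\theta/\gamma$ in absolute value, and $\ell^2\le e^{-5}d$ for small $c_1$.

Expand the two mixture densities in Hermite polynomials and apply the Cauchy–Schwarz inequality. As the first $d$ moments agree, their total variation distance is at most
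$$\Big(\sum_{r>d}\ell^{2r}/r!\Big)^{1/2}\le\Big(\sum_{r>d}e^{-4r}\Big)^{1/2}\le p^{-2}.$$
The distance between the two full mixtures is therefore at most $1/p$.

Suppose that the minimax error were below $\sqrt k\,\tau/200$. The test $\mathbf 1\{\hat\delta_1<1\}$ would then have total error probability at most $2(0.25+0.1)<1-1/p$, which is impossible. Finally, in both cases of the definition of $(\theta,\tau)$,
$$k\tau^2\ge\frac{s\tau\theta}{200d}\ge\frac{c\,s\,\varepsilon\min(\alpha,\varepsilon)}{d^3}.\qquad∎$$

### S.7 Proof of Proposition 1

Use the law $P_S$ from the proof of Theorem 3(i), now with blocks of size one, $\theta=\varepsilon$, $x=0$ and $y=(2k)^{-1/2}$. The same calculation shows that it lies in $\mathcal P(s,0)$. Its optimal trade is $\delta^S$, and $\Gamma=\sqrt{2k}\,\varepsilon/(3+\beta)\ge\sqrt s\,\varepsilon/7$.

The same $u$ is a subgradient at $\delta^0$, and under this law $g(\delta^0)+\alpha u=2H(\delta^0-\delta^S)$. This vector vanishes outside $S$. On $S$, its entries have absolute value $2(1+\beta)(\theta+y\Gamma)\le6\varepsilon$. So $\delta^0$ is $6\varepsilon$-optimal, has at most three nonzero entries, all of size one, and satisfies $\|w^++\delta^0\|_\Sigma\le4$.

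Apply Theorem 1 to the target $\delta^0$ with sparsity bound $3$, so that $\Lambda\le28\lambda_0/\lambda$. With probability at least $1-C/p$, we get $\|\hat\delta^{(l)}-\delta^0\|_\infty\le C\varepsilon$ for all $l\ge6$. Since $|\delta_1^0-\delta_1^S|=\Gamma$, the claim follows. ∎
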